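# EXACT ORDERS OF HÖLDER STRONG METRIC SUBREGULARITY FOR SMOOTH MONOTONE VARIATIONAL INEQUALITIES OVER POLYHEDRA AND AN APPLICATION TO INEXACT NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which numbers $p\in(0,+\infty)$ occur as the exact order of Hölder strong metric subregularity of $f+N_C$, where $f$ is of class $C^\infty$ and $C$ is a polyhedral convex set of arbitrary finite dimension. For general $f$ these are $1$, $1/2$ and the rationals in $(0,1/3]$. For $f$ monotone on $C$, the order $p$ occurs if and only if $p/(1+p)$ is the least element of a finite subset of $(0,1)$ that is symmetric about $1/2$ and contains a proper integer multiple of each of its elements below $1/2$. The four largest such orders are $1$, $1/2$, $1/3$ and $3/10$. Those in $[1/4,1/3]$ have a closure of Hausdorff dimension $0.787\ldots$, and every rational in $(0,1/6]$ occurs. As an application, we find the possible worst-case superlinear orders of inexact Newton methods with Taylor models on these problems.

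*2020 Mathematics Subject Classification.* Primary: 49J53, 90C33; Secondary: 47H05, 65K15, 28A80.

*Key words and phrases.* Generalized equation, monotone variational inequality, Hölder strong metric subregularity, Łojasiewicz exponent, inexact Newton method.

## 1. Introduction

This paper concerns the generalized equation
$$0\in f(x)+N_C(x), \tag{1}$$
where $C\subset\mathbb R^n$ is a polyhedral convex set, $N_C$ is its normal cone mapping, and $f$ is of class $C^\infty$ near a solution $\bar x$. We call (1) *monotone* if $f$ is monotone on the intersection of $C$ with a neighborhood of $\bar x$. Monotone complementarity problems, optimality systems of smooth convex programs, and smooth convex–concave games on polyhedra all have this form.

Ouyang and Li [15] estimated the convergence order of inexact Newton methods under Hölder strong metric subregularity, which for (1) reads
$$\|x-\bar x\|\le\kappa\, d(0,f(x)+N_C(x))^p\quad\text{for all }x\text{ near }\bar x. \tag{2}$$
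Their estimate is $p(1+q)$, where $1+q$ is the order of accuracy of the model of $f$. They observe that a general mapping may have any positive order $p$. We ask which orders the problems (1) actually have, and in particular the monotone ones.

Criteria and perturbation results for a given order can be found in [5, 12, 14, 15], and lower bounds on the order for polynomial data in [11, 13]. Less is known about the set of possible values:

- Łojasiewicz exponents of analytic data are rational [4].
- Smooth equations have no exact order in $(1/2,1)$; see [1].
- Płoski [16] determined the Łojasiewicz exponents of finite holomorphic germs of $\mathbb C^2$. They are the positive integers and the numbers $N+b/a$ with integers $0<b<a<N$.
- Schulz's description of convex functions of finite type [17] yields the orders $1,1/3,1/5,\dots$ for unconstrained convex minimization.

To our knowledge the question has not been considered for monotone variational inequalities.

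The convex case suggests that monotonicity should force $1/p$ to be an integer. This is false, but monotonicity does impose an arithmetic restriction, which Theorem 2.8 identifies exactly. The resulting set $\Sigma$ resembles the Markov spectrum [6]. It begins with isolated points, continues with a fractal part, and ends with all the rationals of an interval (Theorem 2.11). Each gap makes (2) improve itself. For example, a monotone problem that satisfies (2) for some $p>3/10$ also satisfies it for $p=1/3$. The number $3/10$ cannot be lowered, and monotonicity cannot be dropped.

The proof passes to a weighted homogeneous principal part, a device used for convex functions in [17]. Here the weights come from a curve of approximate solutions, and monotonicity forces divisibility relations among them.

Section 2 determines the possible orders, first without and then with monotonicity. Section 3 gives the consequences for inexact Newton methods.

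## 2. Exact orders of Hölder strong metric subregularity

Norms are Euclidean, $B$ is the closed unit ball, $\mathbf e_j$ are the coordinate vectors, and $\mathbf 1=(1,\dots,1)$. We set $N_C(x)=\emptyset$ for $x\notin C$ and $d(0,\emptyset)=+\infty$. A mapping $f$ is monotone on a set if $\langle f(x)-f(x'),x-x'\rangle\ge0$ for all $x,x'$ in that set.

We use two standard facts from semialgebraic geometry [3]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t>0$ either vanishes for all small $t$ or is asymptotic to $ct^\alpha$ as $t\downarrow0$, with $c\neq0$ and $\alpha\in\mathbb Q$.

**Definition 2.1.** Let $T:\mathbb R^n\rightrightarrows\mathbb R^m$ and $0\in T(\bar x)$. The mapping $T$ is *Hölder strongly metrically subregular* at $(\bar x,0)$ of order $p>0$ if, for some $\kappa>0$, we have $\|x-\bar x\|\le\kappa\,d(0,T(x))^p$ for all $x$ near $\bar x$. The supremum of such $p$ is the *exact order* of $T$ at $(\bar x,0)$. Throughout, we consider only exact orders in $(0,+\infty)$.

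The exact order of (1) is that of $T=f+N_C$, and we write $r(x)=d(0,T(x))$.

Let $K$ be the critical cone, that is, the set of vectors tangent to $C$ at $\bar x$ and orthogonal to $f(\bar x)$. By the reduction lemma [8, Lemma 2E.4], the set $\operatorname{gph}N_C-(\bar x,-f(\bar x))$ coincides with $\operatorname{gph}N_K$ near the origin. Also $\bar x+x\in C$ for all small $x\in K$. Replacing $f$ by $f(\bar x+\cdot)-f(\bar x)$ and $C$ by $K$ therefore preserves monotonicity and all small values of the residual near the solution. In proofs we may thus assume that
$$\bar x=0,\qquad f(0)=0,\qquad C=K\ \text{ is a polyhedral cone}. \tag{3}$$

**Lemma 2.2.** *Let (1) have exact order $p$, and put $\ell=1/p$. Then $\ell$ is rational and $\ell\ge1$. Moreover, there are $c_1,c_2>0$, a unit vector $e$, and points $x(t)$ defined for small $t>0$, such that*
$$r(x)\ge c_1\|x-\bar x\|^\ell\quad\text{for all }x\text{ near }\bar x, \tag{4}$$
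$$\|x(t)-\bar x\|=t,\qquad (x(t)-\bar x)/t\to e,\qquad r(x(t))\le c_2t^\ell. \tag{5}$$

*Proof.* Assume (3). Since $p$ is finite, $K\ne\{0\}$. On $K$ we have $r(x)\le\|f(x)\|=O(\|x\|)$, so $\ell\ge1$.

Let $P$ be the Taylor polynomial of $f$ at $0$ of some degree $N>\ell$, and let $r_P$ be the residual of $P+N_K$. Then $r-r_P=O(\|x\|^{N+1})$ on $K$. Since (2) holds with order $1/N$, the semialgebraic function
$$\mu(t)=\inf\{r_P(x):\|x\|=t\}$$
is bounded below by a positive multiple of $t^N$. Hence $\mu(t)\sim ct^\alpha$ with $c>0$ and rational $\alpha\le N$. The infimum of $r$ over the same sphere has the same asymptotics, which gives $\alpha=\ell$ and (4).

For (5), choose $x(t)$ semialgebraically with $\|x(t)\|=t$ and $r_P(x(t))\le2\mu(t)$. The bounded semialgebraic curve $x(t)/t$ has a limit. $\square$

The next lemma computes the exact orders of our examples.

**Lemma 2.3.** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph and satisfy $T^{-1}(0)=\{0\}$. Suppose that, for some positive weights $\alpha_i,\delta_j$, the graph is invariant under $(x_i,v_j)\mapsto(\lambda^{\alpha_i}x_i,\lambda^{\delta_j}v_j)$ for all $\lambda>0$. Put $\alpha=\min\alpha_i$ and $\delta=\max\delta_j$. If $T(\mathbf 1)$ contains a vector supported on $\{j:\delta_j=\delta\}$, then the exact order of $T$ at $(0,0)$ is $\alpha/\delta$.*

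*Proof.* By closedness and compactness, $d(0,T(x))\ge c>0$ whenever $\max|x_i|=1$. If $\lambda=\max|x_i|^{1/\alpha_i}\in(0,1]$, rescaling gives $d(0,T(x))\ge c\lambda^\delta$, while $\max|x_i|\le\lambda^\alpha$. So the order $\alpha/\delta$ holds. At the points $x_i=\lambda^{\alpha_i}$ we have $\|x\|\ge\lambda^\alpha$ and $d(0,T(x))=O(\lambda^\delta)$, so no larger order holds. $\square$

We first settle the case without monotonicity.

**Proposition 2.4.** *The exact orders of the problems (1), over all dimensions, form the set $\{1,1/2\}\cup(\mathbb Q\cap(0,1/3])$.*

*Proof.* Assume (3) and write $f(x)=Ax+Q(x)+O(\|x\|^3)$, with $Q$ homogeneous quadratic. The graph of $N_K$ is a finite union of products $\Phi\times\Psi$ of polyhedral cones. By (5), along a sequence $t\downarrow0$ there are pairs $(x(t),y(t))$ in one such product with $f(x(t))+y(t)=O(t^\ell)$. In particular, $e\in\Phi$.

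If $\ell>1$, division by $t$ gives $-Ae\in\Psi$. Then $r(te)=O(t^2)$, so $\ell\ge2$ by (4).

If $\ell>2$, division by $t^2$ shows that $-Q(e)$ lies in the closed cone $A\Phi+\Psi$. Write $-Q(e)=Ae'+y'$ with $e'\in\Phi$ and $y'\in\Psi$. The pair $(te+t^2e',\,-tAe+t^2y')\in\Phi\times\Psi$ shows that $r(te+t^2e')=O(t^3)$, so $\ell\ge3$. Together with Lemma 2.2, this proves that every exact order lies in the stated set.

Conversely, the equations $x=0$ and $x^2=0$ have exact orders $1$ and $1/2$. Given a rational $\ell\ge3$, write $\ell=k+2+(i+i')/(2N)$ with integers $k\ge1$, $N\ge2$ and $0\le i,i'\le N$. Give $x_j$ the weight $1+j/(2N)$ for $0\le j\le N$. Let $h:\mathbb R^{N+1}\to\mathbb R^m$ have the components
$$x_j^2-x_{j-1}x_{j+1},\quad x_jx_{N-j}-x_0x_N\quad(0<j<N),\qquad x_N^2-x_0^3,\qquad x_0^kx_ix_{i'}.$$
All are weighted homogeneous. The last has degree $\ell$, and the others have degree at most $3$ and vanish at $\mathbf 1$.

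If $h(x)=0$, then some coordinate of $x$ vanishes, so $x_0x_N=0$. It follows that $x_0=x_N=0$, and then $x=0$ by induction on $j$. By Lemma 2.3, $h$ has exact order $1/\ell$.

Now take $C=\mathbb R^{N+1}\times\mathbb R^m_+\times\mathbb R^m_+$ and $f(x,y,y')=(0,\,h(x)-y,\,-h(x)-y')$. On $C$ we have $r\ge y_j-h_j(x)$ and $r\ge y_j'+h_j(x)$. Hence $|h_j(x)|\le r$ and $y_j,y'_j\le2r$. Since also $r(x,0,0)=\|h(x)\|$, this problem has exact order $1/\ell$. $\square$

The answer in the monotone case is expressed through the following sets.

**Definition 2.5.** A nonempty finite set $E\subset(0,1)$ is *admissible* if

(i) $1-\gamma\in E$ for every $\gamma\in E$;

(ii) for every $\gamma\in E$ with $\gamma<1/2$, there is an integer $b\ge2$ with $b\gamma\in E$.

Let $\Sigma$ be the set of all $p>0$ such that $p/(1+p)$ is the least element of an admissible set. For an integer $\nu\ge2$, define $\Sigma_\nu$ in the same way, with $b\le\nu$ required in (ii). Thus $\Sigma=\bigcup_\nu\Sigma_\nu$.

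If $p/(1+p)$ is rational with denominator $N$, we may replace $E$ by $E\cap N^{-1}\mathbb Z$. Membership in $\Sigma$ is therefore decided by a finite test.

The main theorem rests on two lemmas.

**Lemma 2.6.** *Let $g:\mathbb R^m\to\mathbb R^m$ be a polynomial mapping, monotone on $\mathbb R^m_+$, with $g(0)=0$. Let $a\in\mathbb R^m_+$ satisfy $\langle g(a),a\rangle=0$. Suppose that $g(ta)=tg(a)$ for all $t\ge0$, which is automatic if all coordinates of $a$ are positive. Then*
$$(Dg(u)+Dg(u)^T)a=0\quad\text{for all }u, \tag{6}$$
*and the function $\chi(u)=-\langle g(u),a\rangle-\langle g(a),u\rangle$ is nonnegative and convex on $\mathbb R^m_+$.*

*Proof.* The matrix $Dg+Dg^T$ is positive semidefinite on $\mathbb R^m_+$.

First let $a$ have positive coordinates. The polynomial $t\mapsto\langle g(ta),a\rangle$ is nondecreasing on $[0,1]$ and vanishes at both ends, so it is zero. Fix $u=ta$ with $t>0$. Then $\langle Dg(u)u,u\rangle=0$, and semidefiniteness gives $Dg(u)u=-Dg(u)^Tu$. The function $z\mapsto\langle g(z),z\rangle$ is nonnegative on $\mathbb R^m_+$ and vanishes at the interior point $u$, so $g(u)+Dg(u)^Tu=0$. Thus $Dg(u)u=g(u)$, which means that $g(ta)/t$ is constant.

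In the general case, for $u\in\mathbb R^m_+$ and $t\ge0$,
$$0\le\langle g(u)-tg(a),u-ta\rangle=\langle g(u),u\rangle+t\chi(u).$$
Hence $\chi(u)\ge0$. The polynomial $t\mapsto\chi(u+ta)$ is nonnegative and nonincreasing on $[0,+\infty)$, so it is constant. This gives $\langle Dg(u)a,a\rangle=0$. Therefore (6) holds on $\mathbb R^m_+$, and hence everywhere, being a polynomial identity.

By (6), $Dg(u)a=\nabla\chi(u)+g(a)$. The right side is unchanged when $u$ moves in the direction $a$, so
$$g(u+ta)=g(u)+t\big(\nabla\chi(u)+g(a)\big).$$
The left side is monotone in $u\in\mathbb R^m_+$ for each $t\ge0$. Dividing by $t$ and letting $t\to+\infty$ shows that $\nabla\chi$ is monotone there. $\square$

**Lemma 2.7.** *Let (1) be monotone, normalized as in (3), and of exact order $p<1$. Put $\beta=p/(1+p)$. Then there are weights $\beta=\beta_1<\dots<\beta_m$ and $n\times m$ matrices $A_\varepsilon\to0$ with columns in $K$ such that the limit*
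$$g(u)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}A_\varepsilon^Tf(A_\varepsilon u) \tag{7}$$
*exists locally uniformly on $\mathbb R^m$ and has the following properties:*

*(a) $g$ is polynomial, $g(0)=0$, and $g$ is monotone on $\mathbb R^m_+$;*

*(b) every monomial of $g_i$ has weighted degree $1-\beta_i$ when $u_j$ has weight $\beta_j$;*

*(c) $g_1(\mathbf 1)>0$, and $g_i(\mathbf 1)=0$ for $i\ge2$.*

*Proof.* **Step 1.** We find approximate solutions $z$ with residual vectors $w$ such that $\langle w,z\rangle$ is comparable to $\|w\|\|z\|$.

Use the notation of Lemma 2.2, where now $\ell>1$, and put $\rho=c_12^{-\ell}$. For small $t>0$, consider the variational inequality for the continuous mapping $z\mapsto f(z)+\rho t^{\ell-1}(z-te)$ on the compact convex set $K\cap2tB$. It has a solution $z$ by [9, Corollary 2.2.5]. Put $w=\rho t^{\ell-1}(te-z)$.

Testing with $0$ gives $\langle w,z\rangle\ge\langle f(z),z\rangle\ge0$, and hence $\|z\|^2+\|te-z\|^2\le t^2$. The ball constraint is therefore inactive, so $w\in T(z)$, and $\|w\|\le\rho t^\ell$. By (4) we get $\|z\|\le t/2$, whence $\langle w,e\rangle\ge\rho t^\ell/2$.

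Fix $\lambda\in(0,1/2)$ with $c_2\lambda^\ell<\rho\lambda/2$. By (5) there is $v\in T(x(\lambda t))$ with $\|v\|\le c_2(\lambda t)^\ell$. Monotonicity of $T$ near $0$ gives
$$\langle w,z\rangle\ge\langle w,x(\lambda t)\rangle+\langle v,z-x(\lambda t)\rangle\ge\big(\rho\lambda/2-c_2\lambda^\ell-o(1)\big)t^{\ell+1}.$$
Set $\varepsilon=t^{\ell+1}$, so that $t=\varepsilon^\beta$. For suitable $c,c'>0$ and all small $\varepsilon$, we have found $z,w$ with
$$w\in f(z)+N_K(z),\qquad\|z\|\le\varepsilon^\beta,\qquad\|w\|\le c'\varepsilon^{1-\beta},\qquad\langle w,z\rangle\ge c\varepsilon. \tag{8}$$

Passing between $f$ and the polynomial $P$ from the proof of Lemma 2.2 changes $w$ by $o(\varepsilon^{1-\beta})$. For $P$, the conditions (8) are semialgebraic because $\beta$ is rational. After adjusting $c$ and $c'$, we may therefore assume that $z=z(\varepsilon)$ is semialgebraic.

**Step 2.** We choose coordinates adapted to this curve.

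Let $V$ be the smallest subspace containing $z(\varepsilon)$ for all sufficiently small $\varepsilon$, and let $m=\dim V$. The germs $\langle a,z(\cdot)\rangle$ with $a\in V$ form an $m$-dimensional space of semialgebraic germs. By elimination of leading terms, this space has a basis $d_i(\varepsilon)\sim\varepsilon^{\beta_i}$ with $\beta_1<\dots<\beta_m$. Thus $z=\sum d_i\zeta_i$ for a basis $\zeta_1,\dots,\zeta_m$ of $V$. By (8), $\|z\|$ is comparable to $\varepsilon^\beta$, so $\beta_1=\beta$.

Let $\langle a,\cdot\rangle\ge0$ be one of the finitely many inequalities defining $K$. Since $z(\varepsilon)\in K$, the first nonzero number among $\langle a,\zeta_1\rangle,\dots,\langle a,\zeta_m\rangle$, if there is one, is positive. Hence, for large $M$, all the vectors $\xi_i=\sum_{j\le i}M^{i-j}\zeta_j$ belong to $K$. With $d_{m+1}=0$ we obtain
$$z=\sum_i y_i\xi_i,\qquad y_i=d_i-Md_{i+1}\sim\varepsilon^{\beta_i}.$$
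The set of inequalities active at $z(\varepsilon)$ is constant for small $\varepsilon$, so $N_K(z(\varepsilon))$ is orthogonal to $V$.

Let $\Xi$ be the matrix with columns $\xi_i$, and put $\hat f(u)=\Xi^Tf(\Xi u)$. This mapping is monotone on $\mathbb R^m_+$ near $0$, and $\hat f(y)=\Xi^Tw$. By (8),
$$y_i\hat f_i(y)=o(\varepsilon)\quad(i\ge2),\qquad \tfrac c2\,\varepsilon\le y_1\hat f_1(y)=O(\varepsilon). \tag{9}$$

**Step 3.** Define the *level* of a monomial in the Taylor series of the $i$th component of a mapping as its weighted degree plus $\beta_i$. We show that all monomials of $\hat f$ have level at least $1$.

Let $S$ be the skew-symmetric part of $D\hat f(0)$, and put $h(u)=\hat f(u)-Su$ and $\Delta=\operatorname{diag}(y_i)$. Then $h$ is monotone on $\mathbb R^m_+$ near $0$, and $Dh(0)$ is symmetric.

Suppose that the least level $\omega$ occurring in $h$ is smaller than $1$. By Taylor's theorem, $\varepsilon^{-\omega}\Delta h(\Delta u)$ converges to the nonzero polynomial mapping $\tilde g$ formed by the monomials of level $\omega$. This mapping is monotone on $\mathbb R^m_+$, vanishes at $0$, and has a symmetric derivative there. By (9),
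$$\langle\tilde g(\mathbf 1),\mathbf 1\rangle=\lim\varepsilon^{-\omega}\langle\hat f(y),y\rangle=0.$$
By weighted homogeneity, $\langle\tilde g(a),a\rangle=0$ at every point of the curve
$$a=(\lambda^{\beta_1},\dots,\lambda^{\beta_m}),\qquad\lambda>0. \tag{10}$$
The weights are positive and distinct, so this curve lies in no affine hyperplane. Lemma 2.6 now gives $D\tilde g+D\tilde g^T\equiv0$. A mapping with this property is affine with skew-symmetric derivative. Hence $\tilde g=0$, a contradiction.

So all levels in $h$ are at least $1$, and $y_ih_i(y)=O(\varepsilon)$. By (9), $y_i\sum_jS_{ij}y_j=O(\varepsilon)$ for every $i$. The $y_j$ have distinct orders, so the leading term of this sum cannot cancel. Thus $S_{ij}\ne0$ implies $\beta_i+\beta_j\ge1$, and all levels in $\hat f$ are at least $1$.

Take $A_\varepsilon=\Xi\Delta$. The limit (7) exists and consists of the monomials of $\hat f$ of level $1$. This gives (a) and (b), and (c) follows from (9). $\square$

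We can now prove the main result.

**Theorem 2.8.** *The exact orders of the monotone problems (1), over all dimensions, form the set $\Sigma$. More precisely:*

*(i) If (1) is monotone and has exact order $p$, then $p\in\Sigma$. If in addition $f$ is polynomial of degree at most $\nu$, where $\nu\ge2$, then $p\in\Sigma_\nu$.*

*(ii) For every $p\in\Sigma_\nu$ there are $n$ and a polynomial mapping $f$ of degree at most $\nu$, monotone on $C=\mathbb R^n_+$, such that $0$ is the only solution of (1) and the exact order there is $p$.*

*Proof.* (i) For $p=1$, use $E=\{1/2\}$. For $p<1$, take $g$ from Lemma 2.7 and put
$$E=\bigcup_{i:\ g_i\not\equiv0}\{\beta_i,\,1-\beta_i\}.$$
If $g_i\not\equiv0$, then $g_i$ has a nonconstant monomial, so $1-\beta_i\ge\beta$. Also $g_1\not\equiv0$. Hence $E\subset[\beta,1-\beta]$ is symmetric about $1/2$, and $\min E=\beta$. We claim the following.

$(*)$ *For each $\gamma\in E$ with $\gamma<1/2$, there are indices $i,j$ and an integer $b\ge2$ such that $\beta_j=\gamma$ and the monomial $u_j^b$ occurs in $g_i$.*

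The claim gives $b\gamma=1-\beta_i\in E$. When $f$ is polynomial, (7) shows that $b\le\deg f$. So the claim proves (i).

Suppose that $(*)$ fails for some $\gamma$. The set $J=\{j:\beta_j\in\{\gamma,1-\gamma\}\}$ has one or two elements. Let $j\in J$, and let a pure power $u_j^b$ occur in $g_i$. Then $b=1$. For $\beta_j=\gamma$ this is our assumption, and for $\beta_j>1/2$ it follows from $b\beta_j=1-\beta_i<1$. Consequently $i\in J\setminus\{j\}$.

Thus $g(t\mathbf e_j)=tg(\mathbf e_j)$, and $g(\mathbf e_j)$ is supported on $J\setminus\{j\}$. Lemma 2.6 applies with $a=\mathbf e_j$ and shows that
$$\chi_j(u)=-g_j(u)-\langle g(\mathbf e_j),u\rangle$$
is nonnegative and convex on $\mathbb R^m_+$. By (6) at $u=0$, the matrix $(g_i(\mathbf e_j))_{i,j\in J}$ is skew-symmetric. Therefore
$$\sum_{j\in J}\big(\chi_j(\mathbf 1)+g_j(\mathbf 1)\big)=-\sum_{i,j\in J}g_i(\mathbf e_j)=0.$$
All terms on the left are nonnegative, so $\chi_j(\mathbf 1)=g_j(\mathbf 1)=0$ for $j\in J$. It follows that $\langle g(\mathbf e_j),\mathbf 1\rangle=0$. Since $g(\mathbf e_j)$ has at most one nonzero coordinate, $g(\mathbf e_j)=0$.

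Hence $-g_j=\chi_j$ is nonnegative and convex on $\mathbb R^m_+$. By weighted homogeneity it vanishes on the curve (10), and therefore on the convex hull of this curve. That hull has nonempty interior, so $g_j\equiv0$ for all $j\in J$. This contradicts $\gamma\in E$ and proves $(*)$.

(ii) Let $E$ be an admissible set as in the definition of $\Sigma_\nu$, with least element $\beta=p/(1+p)$. For $\gamma\in E$ with $\gamma<1/2$, choose $b_\gamma\in\{2,\dots,\nu\}$ with $b_\gamma\gamma\in E$. For $\gamma\ge1/2$, put $b_\gamma=1$. Then $\sigma(\gamma)=1-b_\gamma\gamma$ maps $E$ into itself.

Put $\gamma_l=\sigma^l(\beta)$ and $I=\{\gamma_l:l\ge0\}$. On $\mathbb R^I$ define
$$G^\gamma(u)=b_\gamma u_\gamma^{b_\gamma-1}u_{\sigma(\gamma)}\mathbf e_\gamma-u_\gamma^{b_\gamma}\mathbf e_{\sigma(\gamma)}\quad(\gamma\ne1/2),\qquad G^{1/2}(u)=u_{1/2}\mathbf e_{1/2}.$$
The symmetric part of each $DG^\gamma$ is diagonal and has nonnegative entries on $\mathbb R^I_+$. So each $G^\gamma$ is monotone there.

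Let $\theta_l=(b_{\gamma_0}\cdots b_{\gamma_l})^{-1}$ and
$$f=\sum_{l\ge0}\theta_lG^{\gamma_l},$$
where the sum ends with the first $l$ for which $\gamma_l=1/2$, if there is one. Otherwise at least one of any two consecutive $\gamma_l$ is below $1/2$, so the series converges. Thus $f=\sum_{\gamma\in I}a_\gamma G^\gamma$ with all $a_\gamma>0$. At $u=\mathbf 1$ the sum telescopes and gives $f(\mathbf 1)=\mathbf e_\beta$.

Let $u$ solve (1) with $C=\mathbb R^I_+$, so that $u\ge0$, $f(u)\ge0$ and $\langle f(u),u\rangle=0$. Each $\langle G^\gamma(u),u\rangle$ is nonnegative and must therefore vanish. This gives
$$u_\gamma u_{\sigma(\gamma)}=0\quad\text{for all }\gamma\in I\text{ with }\gamma\le1/2. \tag{11}$$
Suppose that $u\ne0$, and let $\gamma$ be the largest index with $u_\gamma>0$. By (11), $\gamma\ne1/2$. For $\delta=\sigma(\gamma)$ we have
$$0\le f_\delta(u)\le a_\delta b_\delta u_\delta^{b_\delta-1}u_{\sigma(\delta)}-a_\gamma u_\gamma^{b_\gamma}.$$
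So the first term on the right is positive. By (11) this forces $\delta>1/2$, and it also gives $u_{\sigma(\delta)}>0$. Now $\sigma(\delta)=b_\gamma\gamma<1/2$. Hence $\gamma<1/2$, $b_\gamma\ge2$ and $\sigma(\delta)>\gamma$, contradicting the choice of $\gamma$. Thus $0$ is the only solution.

Give $u_\gamma$ the weight $\gamma$. Then $f_\gamma$ is weighted homogeneous of degree $1-\gamma$. By Lemma 2.3, the exact order of $f+N_C$ is $\beta/(1-\beta)=p$. $\square$

**Example 2.9.** The admissible set $\frac1{13}\{3,4,5,8,9,10\}$ yields, up to a positive factor,
$$f(x,y,z)=(12x^2y-z^2,\ 4yz-4x^3,\ 2xz-2y^2),\qquad C=\mathbb R^3_+.$$
The symmetric part of $Df$ is $\operatorname{diag}(24xy,4z,2x)$, and $f(t^3,t^4,t^5)=(11t^{10},0,0)$. The exact order is $3/10$.

Similarly, $\frac19\{2,3,6,7\}$ yields the saddle point problem for the convex–concave function $x^3y-y^3/3$ on $\mathbb R^2_+$. Its exact order is $2/7$.

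Such examples require both a failure of strict complementarity and a mapping that is not a gradient. The next result makes this precise and includes the unconstrained convex case mentioned in the introduction.

**Corollary 2.10.** *Let (1) be monotone with exact order $p$.*

*(i) If the critical cone is a subspace, or if $f$ is monotone on a full neighborhood of $\bar x$, then $1/p$ is an odd integer.*

*(ii) If $f$ is a gradient near $\bar x$, then $1/p$ is an integer.*

*Proof.* We may assume $p<1$ and take $g$ from Lemma 2.7. By (7), $g$ is monotone on all of $\mathbb R^m$ in case (i), and is a gradient in case (ii).

It suffices to show that $g_1(t\mathbf e_1)\not\equiv0$. Indeed, this polynomial is then a monomial of degree $(1-\beta)/\beta=1/p$. In case (i) it is nondecreasing on $\mathbb R$, so its degree is odd.

Suppose that $g_1(t\mathbf e_1)\equiv0$. By $(*)$, the vector polynomial $g(t\mathbf e_1)$ has degree at least $2$. Let $w\neq0$ be its leading coefficient. In case (i),
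$$0\le\langle g(w)-g(t\mathbf e_1),w-t\mathbf e_1\rangle=\langle g(w),w\rangle-tg_1(w)-\langle g(t\mathbf e_1),w\rangle,$$
and the right side tends to $-\infty$ as $t\to+\infty$. In case (ii), for $t\ge0$ the matrix $Dg(t\mathbf e_1)$ is symmetric and positive semidefinite, with first diagonal entry zero. Its first column therefore vanishes, so $g(t\mathbf e_1)$ is constant. Both cases are contradictory. $\square$

We next describe the shape of $\Sigma$. Let $s=0.787\ldots$ be the root of $2^{-s}+3^{-s}=1$.

**Theorem 2.11.** *(i) The four largest elements of $\Sigma$ are $1$, $1/2$, $1/3$ and $3/10$.*

*(ii) The closure of $\Sigma\cap[1/4,1/3]$ has Hausdorff dimension $s$.*

*(iii) Every rational in $(0,1/6]$ belongs to $\Sigma_3$.*

*(iv) There are nonempty open intervals disjoint from $\Sigma$ that accumulate at $1/5$ from above.*

*Proof.* We work with $\beta=p/(1+p)$, a change of variable that preserves Hausdorff dimension.

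Put $\phi_b(\gamma)=(1-\gamma)/b$. The maps $\phi_3$ and $\phi_2$ send $[1/5,2/5]$ onto the disjoint intervals $[1/5,4/15]$ and $[3/10,2/5]$. Their attractor $\Gamma$ has dimension $s$, by the formula for self-similar sets [10, Theorem 9.3]. Each point of $\Gamma$ has a unique code in the symbols $2,3$. By its *orbit* we mean the points obtained by shifting the code. A finite orbit, together with its reflection about $1/2$, is admissible.

Conversely, let $E$ be admissible with $\beta=\min E\in(1/5,1/2)$, and put $E'=E\cap(0,1/2)$. If $\gamma\in E'$ and $b\gamma\in E$ with $b\ge2$, then $b\gamma<4/5$. So $b\in\{2,3\}$ and $\gamma<2/5$. In particular, $E\cap[2/5,3/5]\subset\{1/2\}$.

Since $b\gamma>2/5$, either $1-b\gamma\in E'$ or $b\gamma=1/2$. In the latter case $\gamma=1/4=\phi_3(1/4)$. Thus $E'\subset\phi_2(E')\cup\phi_3(E')$. Consequently $E'\subset\Gamma$, and $E'$ contains the orbit of each of its points.

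(i) Keep this notation. If no $3$ is followed by a $2$ in the code of $\beta$, then $\beta\in\{1/3,1/4\}$, because $\beta$ is least in its orbit. Otherwise $E'$ contains $\phi_3\phi_2(w)=(1+w)/6$ for some $w\in E'$. Since $2w\le1-\beta$, we get $\beta\le(3-\beta)/12$, that is, $\beta\le3/13$.

The values $\beta=1/2,1/3,1/4$ are attained by the sets $\{\beta,1-\beta\}$, and $3/13$ is attained in Example 2.9.

(ii) The upper bound follows from $E'\subset\Gamma$. For the lower bound, let $M\ge4$ be even. Let $\Gamma_M$ be the attractor of the $2^M-2$ compositions of length $M$ in which $\phi_2$ and $\phi_3$ do not strictly alternate. Its dimension $s_M$ satisfies
$$(2^{-s_M}+3^{-s_M})^M=1+2\cdot6^{-Ms_M/2}\in[1,3],$$
so $s_M\to s$.

The union of the orbits of the points of $\Gamma_M$ is compact. It omits $1/5$, whose code is $3,2,3,2,\dots$, so it lies in $[1/5+\delta,2/5]$ for some $\delta>0$. Choose $N\ge1$ with $6^{-N}<\delta$. For $\gamma\in\Gamma_M$ with periodic code, the point
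$$\beta=(\phi_3\phi_2)^N(\gamma)=1/5+6^{-N}(\gamma-1/5)\in(1/5,1/4)$$
has a finite orbit. This orbit consists of the points $(\phi_3\phi_2)^j(\gamma)$ with $1\le j\le N$, some points of $[3/10,2/5]$, and the orbit of $\gamma$. Its least element is therefore $\beta$.

Such $\gamma$ are dense in $\Gamma_M$. Hence, in the variable $\beta$, the closure in question contains a similar copy of each $\Gamma_M$.

(iii) Let $\beta\le1/7$ be rational with denominator $N$, and put
$$E=N^{-1}\mathbb Z\cap\Big(\big[\beta,\tfrac{1-\beta}2\big]\cup\big[\tfrac{1+\beta}2,1-\beta\big]\Big).$$
For $\gamma\in E$ below $1/2$, we have $2\gamma\in E$ unless $\frac{1-\beta}4<\gamma<\frac{1+\beta}4$. In that case $3\gamma\in E$, because $\beta\le1/7$ gives $\frac{1+\beta}2\le\frac{3(1-\beta)}4$ and $\frac{3(1+\beta)}4\le1-\beta$.

(iv) Let $\beta=1/6+\delta$, where $1/24<4^j\delta<1/18$ for some integer $j\ge1$. Suppose that $\beta=\min E$ with $E$ admissible. Then $E\subset(1/6,5/6)$, which has two consequences:

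- $E$ does not meet $(5/12,1/2)\cup(1/2,7/12)$.
- If $1/3+\tau\in E$ with $-1/18<\tau<1/6$, its only possible multiplier is $2$, so $1/3-2\tau\in E$.

The first fact excludes $3\beta$ from $E$, and $5\beta>5/6$. So $2\beta\in E$ or $4\beta\in E$, and in both cases $1/3-4\delta\in E$. Iterating the second fact gives $1/3+2\cdot4^j\delta\in E$. This number lies in $(5/12,4/9)$, contradicting the first fact. $\square$

By (iii) and (iv), the largest $p_0$ with $\mathbb Q\cap(0,p_0)\subset\Sigma$ lies in $[1/6,1/5]$. We have not determined its value.

**Example 2.12.** (a) The degree $3$ in Theorem 2.11(iii) cannot be lowered. By Definition 2.5, a rational $p\in(0,1]$ lies in $\Sigma_2$ exactly when $d(2^j\beta,\mathbb Z)\notin(0,\beta)$ for all $j\ge0$, where $\beta=p/(1+p)$. This is a closed condition on $\beta$. It fails for almost every $\beta$, since almost every orbit of the doubling map is dense. So the exact orders of quadratic monotone problems have a closure of measure zero. Apart from dyadic $\beta$, the same condition arises in the kneading theory of unimodal maps [2].

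(b) Polyhedrality cannot be dropped. For any real $p>0$, let $C=\{(x,y):y\ge|x|^{1+1/p}\}$ and $f\equiv(0,1)$. The residual equals $1$ in the interior of $C$ and is comparable to $|x|^{1/p}$ on the boundary near $0$. The exact order is therefore $p$.

## 3. Convergence orders of inexact Newton methods for monotone variational inequalities

For an integer $q\ge1$, let
$$f_q(u;x)=\sum_{j=0}^q\frac1{j!}D^jf(u)(x-u)^j.$$
Fix $M$ such that $\|f(x)-f_q(u;x)\|\le M\|x-u\|^{1+q}$ for $u,x$ near $\bar x$, and fix a tolerance $\eta>M$. We consider the iteration
$$\big(f_q(x_k;x_{k+1})+N_C(x_{k+1})\big)\cap\eta\|x_{k+1}-x_k\|^{1+q}B\ne\emptyset,\qquad k=0,1,\dots. \tag{12}$$
For $q=1$ this is an instance of the inexact Newton method studied in [15].

Part (i) of the next theorem follows the usual pattern; compare [15, Theorem 3.2] and [7]. Part (ii) shows that the exact order of subregularity determines the worst case.

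**Theorem 3.1.** *Let (1) have exact order $p$ with $p(1+q)>1$. Then there are a ball $U$ centered at $\bar x$ and constants $c,c'>0$ with the following properties.*

*(i) Every sequence satisfying (12) and staying in $U$ converges to $\bar x$, and*
$$\|x_{k+1}-\bar x\|\le c\|x_k-\bar x\|^{p(1+q)}\quad\text{for all }k.$$

*(ii) From every $x_0\in U\setminus\{\bar x\}$ there is such a sequence with*
$$\|x_{k+1}-\bar x\|=c'\|x_k-\bar x\|^{p(1+q)}\quad\text{for all }k.$$

*Proof.* Put $t_k=\|x_k-\bar x\|$ and $\ell=1/p<1+q$. By (4) and (12),
$$c_1t_{k+1}^\ell\le r(x_{k+1})\le(M+\eta)\big(2\max\{t_k,t_{k+1}\}\big)^{1+q}.$$
For small $U$ this excludes $t_{k+1}>t_k$, and the estimate in (i) follows. Shrinking $U$ further gives $t_{k+1}\le t_k/2$, and hence convergence.

For (ii), choose $c'>0$ with $c_2(c')^\ell\le(\eta-M)2^{-1-q}$. Shrink $U$ so that $c't^{p(1+q)}\le t/2$ for all $t$ up to its radius. Define $x_{k+1}=x\big(c't_k^{p(1+q)}\big)$, using the curve in (5). Then $\|x_{k+1}-x_k\|\ge t_k/2$, and
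$$r(x_{k+1})\le c_2(c')^\ell t_k^{1+q}\le(\eta-M)\|x_{k+1}-x_k\|^{1+q}.$$
By the choice of $M$, this implies (12). $\square$

Thus $p(1+q)$ is the worst-case order of (12). Theorems 2.8 and 2.11 now give its possible values.

**Corollary 3.2.** *Over the monotone problems (1) whose exact order satisfies $1/(1+q)<p<+\infty$, the worst-case orders of (12) form the set*
$$\{p(1+q):p\in\Sigma\}\cap(1,+\infty).$$
*This set is $\{2\}$ for $q=1$ and $\{3,3/2\}$ for $q=2$. For $q=3$, its four largest elements are $4$, $2$, $4/3$ and $6/5$, and its closure has Hausdorff dimension $s$.*

**Example 3.3.** With $q=3$, the two problems of Example 2.9 have worst-case orders $6/5$ and $8/7$. No monotone problem covered by Corollary 3.2 has a worst-case order in $(6/5,4/3)$. Without monotonicity, Proposition 2.4 and Theorem 3.1 produce every rational order in $(1,4/3]$.
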